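\documentclass[10pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\aspic}{ASPIC$^{+}$}
\newcommand{\To}{\Rightarrow}
\newcommand{\vs}{\mathrel{|\kern-.4em\sim}}
\newcommand{\nvs}{\mathrel{|\kern-.4em\not\sim}}
\newcommand{\Cn}{\mathrm{Cn}}
\newcommand{\conc}{\mathtt{Conc}}
\newcommand{\sB}{\ensuremath{\mathbf{B}}}
\newcommand{\sC}{\ensuremath{\mathbf{C}}}
\newcommand{\sD}{\ensuremath{\mathbf{D}}}
\newcommand{\sCM}{\ensuremath{\mathbf{C}{+}\mathrm{M}}}
\newcommand{\CMT}{CM$_\top$}

\begin{document}
\title{On the limits of strengthening argumentation-based reasoning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Oren and Parsons asked whether \aspic\ can sensibly be strengthened so that it meets more axioms of nonmonotonic reasoning. We take a strengthening to add conclusions while preserving consistency, classical closure and invariance under logical equivalence. We work with sceptical consequence from unattackable hypotheses, over classical logic extended by transposed strict rules. In four settings we determine exactly which Horn axioms a strengthening can attain. Under grounded semantics without preferences they are those of the cumulative system \sC, and for strict theories those of cumulative monotonic logic. With weakest-link preferences they are those of a basic system which contains neither Cut nor Cautious Monotonicity. In these three settings nothing can be gained. Under preferred semantics without preferences something can: the attainable axioms are generated by the basic system, Cut, and Cautious Monotonicity for tautologous hypotheses, the last of which \aspic\ violates. The upper bound \sC\ applies to every formalism with these closure properties that respects strict inconsistency and agrees with \aspic\ when the facts alone settle all conflicts. If such a formalism satisfies Cut or Cautious Monotonicity, the bound covers non-Horn axioms too.
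\end{abstract}

\section{Introduction}

Kraus, Lehmann and Magidor \cite{klm} proposed the cumulative system \sC\ as the least that a nonmonotonic logic should satisfy. Li, Oren and Parsons \cite{lop} tested \aspic\ \cite{mp13} against eight of their axioms, hoping to find postulates for defeasible rules to set beside the rationality postulates of Caminada and Amgoud \cite{ca}. Several of the axioms failed. They argued that forcing cumulativity, on their reading of it, would license unreasonable conclusions, and left open whether some other strengthening of \aspic\ makes sense.

Counterexamples cannot answer this question, and neither can a complete list of the axioms that \aspic\ satisfies. When an axiom fails, some conclusion is missing, and one might simply add it. What has to be decided is whether the missing conclusions can always be added without breaking closure and consistency. If they can, we call the axiom \emph{attainable}.

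We decide attainability for every Horn axiom in four settings (Theorem~\ref{thm:main}). Throughout, the strict rules include classical logic, hypotheses are added as unattackable facts, and consequence is sceptical. For strict theories, for grounded semantics without preferences, and for weakest-link preferences, every Horn axiom that fails is beyond repair: in a suitable theory, two applications of it produce a contradiction. Preferred semantics without preferences is different. It can be strengthened, and one simple construction attains all of its attainable Horn axioms at once.

The bound for grounded semantics does not depend on that semantics. It uses only cases in which every conflict is removed by a fact undercutting a rule. Any consistent, logically closed formalism that keeps the conclusions of those cases satisfies no Horn axiom beyond \sC\ (Theorem~\ref{thm:any}). If it satisfies Cut or Cautious Monotonicity, it satisfies no non-Horn axiom beyond \sC\ either (Theorem~\ref{thm:nonhorn}). So for rules with exceptions, as \aspic\ reads them, the weakest system of \cite{klm} is also the strongest available.

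\section{The \aspic\ Framework}

We use an instance of \aspic\ \cite{mp13,mp14} over a classical propositional language with infinitely many atoms. We write $\Cn$ for classical closure. Two formulae \emph{contradict} each other if one is the negation of the other.

\begin{definition}
A \emph{theory} $AT$ consists of:
\begin{itemize}
\item a finite set of \emph{facts} (the axiom premises of \aspic);
\item \emph{strict rules} $\phi_1,\ldots,\phi_n\to\phi$, namely all classically valid inferences and a finite set of further rules that is closed under transposition, up to double negation;
\item a finite set of \emph{defeasible rules} $\phi_1,\ldots,\phi_n\To\phi$. Each has a positive integer \emph{rank} and may have an atom as its \emph{name}.\footnote{Naming is partial, as in \cite{mp14}. We write an ordinary premise as an unnamed defeasible rule with no antecedents.}
\end{itemize}
The theory is \emph{preference-free} if all ranks are equal, and \emph{strict} if it has no defeasible rules. We write $AT_\alpha$ for $AT$ with the extra fact $\alpha$.
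\end{definition}

Arguments are finite trees built from the facts by the rules, and $\conc(a)$ is the conclusion of the argument $a$. An argument is \emph{firm} if it uses no defeasible rule. Its \emph{strength} is the least rank of a defeasible rule that it uses, or $\infty$ if it is firm. This is the elitist weakest-link ordering for a total preorder on rules.

\begin{definition}
Let $b'$ be a sub-argument of $b$ whose top rule $r$ is defeasible. An argument $a$ \emph{undercuts} $b$ if $\conc(a)$ contradicts the name of $r$, and \emph{rebuts} $b$ on $b'$ if $\conc(a)$ contradicts $\conc(b')$. Both are \emph{attacks}. We say that $a$ \emph{defeats} $b$ if it undercuts $b$, or rebuts $b$ on some $b'$ that is no stronger than $a$.
\end{definition}

Extensions are defined from defeat as in \cite{dung95}. A set of arguments is \emph{complete} if it is conflict-free and consists of exactly the arguments that it defends. The \emph{grounded} extension is the least complete set, and the \emph{preferred} extensions are the maximal ones. Both kinds always exist. A conflict-free set that defeats every argument outside it is \emph{stable}, and stable sets are preferred.

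\begin{definition}
Fix $AT$. We write $\alpha\vs_g\beta$ if the grounded extension of $AT_\alpha$ contains an argument for $\beta$, and $\alpha\vs_p\beta$ if every preferred extension of $AT_\alpha$ contains one. We call $\alpha$ \emph{impossible} if $AT_\alpha$ has a firm argument for $\bot$.
\end{definition}

This is the usual way to obtain a consequence relation from a set of defaults \cite{makinson}. It differs from \cite{lop}, where theories and preferences are quantified over and $\alpha$ may be an ordinary premise, so that even reflexivity fails.

We also need a class of cases in which the choice of semantics is irrelevant.

\begin{definition}
An argument is \emph{excluded} if a firm argument undercuts it. $AT_\alpha$ is \emph{plain} if its non-excluded arguments do not attack one another and their conclusions are consistent. These are then its \emph{plain conclusions}.
\end{definition}

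Firm arguments have no attackers, and undercuts ignore preferences. So in a plain case the non-excluded arguments form the only complete extension, and it is stable, under any ordering of arguments whatsoever.

\section{Axiomatic Reasoning and Strengthenings}

We consider all axioms that can be written in the style of \cite{klm}.

\begin{definition}
An \emph{axiom} is a scheme
\[
\text{if } \models\theta \text{ and } \alpha_1\vs\beta_1,\ \ldots,\ \alpha_n\vs\beta_n,
\text{ then } \gamma_1\vs\delta_1 \text{ or } \ldots \text{ or } \gamma_m\vs\delta_m ,
\]
whose formulae are Boolean combinations of schematic letters. It is \emph{Horn} if $m=1$. A relation satisfies it if all its substitution instances hold. It \emph{follows from} a set of axioms if every relation satisfying that set satisfies it.
\end{definition}

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|}
\hline
\textbf{Abbr.} & \textbf{Axiom}\\
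\hline
Ref & $\alpha\vs\alpha$\\
LLE & if $\models\alpha\equiv\beta$ and $\alpha\vs\gamma$, then $\beta\vs\gamma$\\
RW & if $\models\beta\supset\gamma$ and $\alpha\vs\beta$, then $\alpha\vs\gamma$\\
And & if $\alpha\vs\beta$ and $\alpha\vs\gamma$, then $\alpha\vs\beta\wedge\gamma$\\
Imp & if $\alpha\vs\beta$ and $\beta\vs\bot$, then $\alpha\vs\bot$\\
\hline
Cut & if $\alpha\vs\beta$ and $\alpha\wedge\beta\vs\gamma$, then $\alpha\vs\gamma$\\
\CMT & if $\top\vs\beta$ and $\top\vs\gamma$, then $\beta\vs\gamma$\\
CM & if $\alpha\vs\beta$ and $\alpha\vs\gamma$, then $\alpha\wedge\beta\vs\gamma$\\
M & if $\models\alpha\supset\beta$ and $\beta\vs\gamma$, then $\alpha\vs\gamma$\\
Or & if $\alpha\vs\gamma$ and $\beta\vs\gamma$, then $\alpha\vee\beta\vs\gamma$\\
\hline
\end{tabular}
\caption{Some Horn axioms. CM is Cautious Monotonicity, and $\supset$ is material implication.}
\label{tab:axioms}
\end{table}

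A relation is \emph{regular} if it satisfies Ref, LLE, RW and And from Table~\ref{tab:axioms}. We use four systems:
\begin{itemize}
\item the basic system \sB, consisting of Ref, LLE, RW, And and Imp;
\item \sD, which is \sB\ with Cut and \CMT;
\item \sC, which is \sB\ with Cut and CM;
\item \sCM, the cumulative monotonic system.
\end{itemize}
Our \sC\ is that of \cite{klm}. And is derived there. Imp is derivable too: $\beta\vs\bot$ gives $\beta\vs\alpha$ by RW, hence $\alpha\wedge\beta\vs\bot$ by CM and LLE, and then Cut applies.

\begin{definition}
A \emph{strengthening} of $\vs$ is a regular relation $\vs'$ that contains $\vs$ and has $\alpha\vs'\bot$ only if $\alpha\vs\bot$. A \emph{setting} is a class of theories together with a semantics. An axiom, or a set of axioms, is \emph{attainable} in a setting if the consequence relation of each of its theories has a strengthening that satisfies it.
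\end{definition}

This asks for no more than closure and consistency in the sense of \cite{ca}, together with LLE. A strengthening need not be computable, uniform in the theory, or based on arguments. The next notion is more liberal still, since it allows conclusions to be dropped outside the plain cases.

\begin{definition}
A regular relation $\vs$ is \emph{faithful} to $AT$ if (i) $\alpha\vs\bot$ whenever $\alpha$ is impossible, and (ii) whenever $AT_\alpha$ is plain, $\alpha\vs\beta$ for all its plain conclusions $\beta$, and $\alpha\nvs\bot$.
\end{definition}

Conditions (i) and (ii) hold for sceptical consequence under grounded, preferred, stable, semi-stable and ideal semantics, with any ordering of arguments. They also hold for the conclusions that are justified regardless of the ordering, and they pass to strengthenings.

As an illustration, take the rules $p\To q\wedge\neg r$, $q\To r\wedge\neg p$ and $r\To p\wedge\neg q$, strictly undercut by $r$, $p$ and $q$ respectively. The hypotheses $p$, $q$, $r$ and $\delta=p\vee q\vee r$ all give plain cases. A faithful relation draws the conclusion $p\supset(q\wedge\neg r)$ both from $p$ and from $\delta\wedge\neg p$. With Or it would draw this conclusion from $\delta$, and likewise its two cyclic variants. Together these contradict $\delta$. So no faithful relation satisfies Or. We will show that the same happens to every Horn axiom outside \sC.

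\section{Attainable Axioms in \aspic}

We first show what can be attained. We then turn an axiom that goes further into a finite countermodel, and the countermodel into a theory that cannot be repaired.

\subsection{What Can Be Attained}

The first two propositions adapt known arguments (see Section~\ref{sec:related}). We include the proofs for completeness.

\begin{proposition}\label{prop:basic}
For every theory, $\vs_g$ and $\vs_p$ satisfy \sB, and each yields $\bot$ from exactly the impossible hypotheses. For strict theories they coincide and satisfy \sCM.
\end{proposition}
\begin{proof}
The defeaters of an argument are those of its sub-arguments with a defeasible top rule. So a complete extension contains all firm arguments and is closed under sub-arguments and strict rules. This gives \textbf{[Ref]}, \textbf{[RW]} and \textbf{[And]}, and shows that impossible hypotheses yield $\bot$.

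Suppose that $\alpha$ is not impossible and that a complete extension contains an argument $a$ for $\bot$. Then $a$ is not firm. Let $a'$ be a sub-argument whose top rule is a defeasible rule of least rank in $a$. The argument $[a\to\neg\conc(a')]$ is as strong as $a'$, so it defeats $a'$. Both are in the extension, a contradiction.

\textbf{[Imp]} If $\beta\vs\bot$, then $\bot$ is strictly derivable from $\beta$ and the facts of $AT$. So every extension of $AT_\alpha$ that concludes $\beta$ concludes $\bot$.

\textbf{[LLE]} Let $\models\alpha\equiv\beta$. Replacing the leaf $\alpha$ by $[\beta\to\alpha]$ turns arguments of $AT_\alpha$ into arguments of $AT_\beta$, and there is a similar map back. These maps preserve the conclusion and strength of an argument, and the top rules and strengths of its sub-arguments with a defeasible top rule. Defeat depends only on these data, and arguments with the same data lie in the same complete extensions. So the complete extensions of the two theories correspond, with the same conclusions and the same inclusions.

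In a strict theory both relations are strict derivability, which satisfies Cut, CM and M.
\end{proof}

\begin{proposition}\label{prop:cut}
For preference-free theories, $\vs_g$ satisfies Cut and CM, and $\vs_p$ satisfies Cut.
\end{proposition}
\begin{proof}
For a set $\Theta$ of formulae, let $\mathcal A(\Theta)$ be the set of arguments of $AT_\alpha$ that use no defeasible rule whose name or consequent is contradicted by a member of $\Theta$. Let $\Gamma(\Theta)$ be the set of their conclusions. Both maps reverse inclusion. A set of arguments with conclusions $\Theta$ leaves exactly $\mathcal A(\Theta)$ undefeated, so it defends exactly $\mathcal A(\Gamma(\Theta))$. Complete extensions therefore correspond, preserving inclusion, to the sets with $\Theta=\Gamma^2(\Theta)\subseteq\Gamma(\Theta)$. Call these sets complete for $\alpha$. The grounded one is the least fixed point of $\Gamma^2$.

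Let $\Gamma'$ be the operator for $\alpha\wedge\beta$. By substituting arguments for leaves we get
\begin{equation}\label{eq:gamma}
\Gamma(\Theta)\subseteq\Gamma'(\Theta),\qquad\text{with equality if }\beta\in\Gamma(\Theta).
\end{equation}
Suppose that $\Theta$ is complete for $\alpha$ and contains $\beta$. Then \eqref{eq:gamma} gives $\Gamma'(\Theta)=\Gamma(\Theta)$ and $\Gamma'(\Gamma(\Theta))=\Theta$. So $\Theta$ is complete for $\alpha\wedge\beta$.

\textbf{[Grounded]} Let $G$ and $G'$ be the grounded sets for $\alpha$ and $\alpha\wedge\beta$, with $\beta\in G$. By the last remark $G'\subseteq G$. Hence $\beta\in\Gamma(G)\subseteq\Gamma(G')$, and $\Gamma^2(G')=\Gamma(\Gamma'(G'))\subseteq\Gamma'(\Gamma'(G'))=G'$. So $G\subseteq G'$. The equality $G=G'$ gives Cut and CM.

\textbf{[Preferred]} Let $\Theta$ be preferred for $\alpha$ with $\beta\in\Theta$, and let $\Theta'\supseteq\Theta$ be complete for $\alpha\wedge\beta$. From $\Gamma'(\Theta')\subseteq\Gamma(\Theta)$ we get $\beta\in\Theta\subseteq\Gamma(\Gamma'(\Theta'))$, so $\Gamma(\Gamma'(\Theta'))=\Theta'$ by \eqref{eq:gamma}. From $\Theta'\subseteq\Gamma'(\Theta')$ we then get $\beta\in\Theta'\subseteq\Gamma(\Theta')$, so $\Gamma(\Theta')=\Gamma'(\Theta')$. Thus $\Theta'$ is complete for $\alpha$ and equals $\Theta$. Hence, if $\alpha\vs_p\beta$, every preferred set for $\alpha$ is preferred for $\alpha\wedge\beta$. Cut follows.
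\end{proof}

The relation $\vs_p$ does not satisfy \CMT, as Makinson's example \cite{makinson} shows. Take the unnamed rules ${}\To p$ and $p\vee q\To\neg p$, of equal rank. From $\top$, every argument that uses the second rule also uses the first. So the only preferred extension consists of the arguments that avoid the second rule, and it concludes $p$ and $p\vee q$. From $p\vee q$, the arguments that avoid the first rule form a stable extension without $p$. This failure can be repaired.

\begin{proposition}\label{prop:star}
Every relation $\vs$ that satisfies \sB\ and Cut has a strengthening $\vs^*$ that satisfies \sD.
\end{proposition}
\begin{proof}
Call $\alpha$ \emph{expected} if $\top\vs\alpha$. Let $\alpha\vs^*\gamma$ mean $\top\vs\gamma$ if $\alpha$ is expected, and $\alpha\vs\gamma$ otherwise. This relation is regular and satisfies \CMT. It contains $\vs$ by Cut. If $\top\vs\bot$, then $\alpha\vs\bot$ for all $\alpha$ by Imp. So $\alpha\vs^*\bot$ implies $\alpha\vs\bot$.

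\textbf{[Cut]} Let $\alpha\vs^*\beta$ and $\alpha\wedge\beta\vs^*\gamma$. If $\alpha$ is expected, so is $\alpha\wedge\beta$, and hence $\top\vs\gamma$. Otherwise neither is expected, and Cut for $\vs$ applies.

\textbf{[Imp]} Let $\alpha\vs^*\beta$ and $\beta\vs^*\bot$. Then $\beta\vs\bot$. Apply Imp for $\vs$, with hypothesis $\top$ if $\alpha$ is expected and $\alpha$ otherwise.
\end{proof}

Every set of conclusions of $\vs_p^*$ is also one of $\vs_p$, so it is closed under all the strict rules of the theory.

\subsection{Finite Countermodels}

Given a set $W$ of valuations, we write $|\psi|$ for the set of those that satisfy $\psi$.

\begin{proposition}\label{prop:finite}
Let $\Lambda$ be one of the four systems, and let $\rho$ be an axiom that does not follow from $\Lambda$. Then there are a finite non-empty set $W$ of valuations of the letters of $\rho$, all satisfying $\theta$, and a map $f$ on the subsets of $W$ with $f(X)\subseteq X$, such that
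\[
f(|\alpha_i|)\subseteq|\beta_i| \text{ for all } i\le n,\qquad f(|\gamma_j|)\not\subseteq|\delta_j| \text{ for all } j\le m .
\]
Moreover, $f$ has the following properties.
\begin{center}
\begin{tabular}{lll}
(imp) & if $\emptyset\ne f(X)\subseteq Y$, then $f(Y)\ne\emptyset$ & for every $\Lambda$\\
(cut) & if $f(X)\subseteq Y\subseteq X$, then $f(X)\subseteq f(Y)$ & for \sD, \sC, \sCM\\
(top) & if $f(W)\subseteq Y$, then $f(Y)=f(W)$ & for \sD, \sC, \sCM\\
(rec) & if $f(X)\subseteq Y$ and $f(Y)\subseteq X$, then $f(X)=f(Y)$ & for \sC, \sCM\\
(mon) & if $f(X)\subseteq Y$, then $f(X)\subseteq f(Y)$ & for \sCM
\end{tabular}
\end{center}
\end{proposition}
\begin{proof}
Take a relation satisfying $\Lambda$ and a substitution $s$ under which $\rho$ fails. For a valuation $v$ of the letters of $\rho$, let $\chi_v$ be the conjunction of literals describing it. Let $W$ consist of those $v$ for which $s(\chi_v)$ is satisfiable. They all satisfy $\theta$, because $s(\theta)$ is a tautology. Put $\phi_X=\bigvee_{v\in X}s(\chi_v)$, so that $s(\psi)$ is equivalent to $\phi_{|\psi|}$. Put $f(X)=\bigcap\{Y:\phi_X\vs\phi_Y\}$. By regularity, $f(X)\subseteq X$, and $\phi_X\vs\phi_Y$ iff $f(X)\subseteq Y$. This gives the displayed conditions.

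Imp and Cut translate into (imp) and (cut), and Cut with \CMT\ gives (top). If $f(X)\subseteq Y$, then Cut and CM give $f(X)=f(X\cap Y)$. This yields (rec) by symmetry, and (mon) by M.
\end{proof}

We will need several instances of $\rho$ at once. Let $V$ be a finite non-empty set. Choose finitely many atoms and a map from their valuations onto $V$. We identify each $X\subseteq V$ with a formula whose models are the preimage of $X$, so that inclusion is entailment. Any map $\pi:V\to W$ then determines an instance of $\rho$, in which each letter $\ell$ is replaced by $\pi^{-1}(|\ell|)$. Each formula $\psi$ of $\rho$ becomes equivalent to $\pi^{-1}(|\psi|)$. In particular, the side condition $\models\theta$ holds.

\subsection{Theory Construction}

\begin{definition}
A \emph{specification} on $V$ is a family $\mathcal N$ of subsets of $V$ together with a set of pairs $(Z_i,L_i)$, where $\emptyset\ne L_i\subseteq Z_i\subseteq V$ and no $L_i$ is contained in a member of $\mathcal N$. We call $L_i$ the \emph{label} of its pair. The pair \emph{covers} $Y$ if $L_i\subseteq Y\subseteq Z_i$.
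\end{definition}

\begin{proposition}\label{prop:build}
Given a specification, there are theories as follows, in each of which all members of $\mathcal N$ are impossible.
\begin{enumerate}
\item If there is just one pair $(Z,L)$: a strict theory with $Z\vs_g L$ and $Z\nvs_g\bot$.
\item If $L_i\subseteq Z_j$ and $L_j\subseteq Z_i$ together always imply $L_i=L_j$: a preference-free theory in which each $AT_{Z_i}$ is plain, with $L_i$ among its plain conclusions.
\item In every case: a preference-free theory in which each $Y$ covered by some pair has $Y\nvs_p\bot$ and $Y\vs_p\bigcup\{L_i:(Z_i,L_i)\text{ covers }Y\}$.
\item If the $Z_i$ are distinct: a theory with $Z_i\vs L_i$ and $Z_i\nvs\bot$ for all $i$, both for $\vs_g$ and for $\vs_p$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $c$, $n_i$ and $q_i$ be fresh atoms. All four theories have the strict rules $N\to c$ and $N\to\neg c$ for $N\in\mathcal N$, with their transpositions $\neg c\to\neg N$ and $c\to\neg N$. So each $N$ is impossible. Suppose that $L\subseteq V$ is non-empty and lies in no member of $\mathcal N$, and that $\lambda$ is a consistent set of literals over the $n_i$ and $q_i$. Then $\Cn(\{L\}\cup\lambda)$ is consistent, contains $Y\subseteq V$ iff $L\subseteq Y$, and contains no antecedent of these rules. We use this in each case below.

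\textbf{[1]} Add the fact $L$. The conclusions of $AT_Z$ are $\Cn(\{L\})$.

For the next two cases, add the strict rules $Y\to\neg n_j$ and $n_j\to\neg Y$ for all $j$ and all $Y\subseteq V$ with $L_j\not\subseteq Y$. For $L$ as above, the set
\[
\Theta(L)=\Cn(\{L\}\cup\{\neg n_j: L_j\not\subseteq L\})
\]
is closed under all strict rules. So is its classical closure together with any consistent set of literals over the $q_i$.

\textbf{[2]} Add the rules $r_j: Z_j\To L_j$, named $n_j$, and consider $AT_{Z_i}$. We show by induction that every non-excluded argument has its conclusion in $\Theta(L_i)$ and uses only rules $r_j$ with $L_j=L_i$. The fact $Z_i$ lies in $\Theta(L_i)$, and strict steps stay inside that set. Suppose the top rule is $r_j$. Then $Z_j\in\Theta(L_i)$, so $L_i\subseteq Z_j$. Also $L_j\subseteq Z_i$, for otherwise $[Z_i\to\neg n_j]$ would exclude the argument. Hence $L_j=L_i$.

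The set $\Theta(L_i)$ is consistent and contains no $\neg n_j$ with $L_j=L_i$, so $AT_{Z_i}$ is plain. No firm argument concludes $\neg n_i$, so $[Z_i\To L_i]$ is not excluded.

\textbf{[3]} Put $h_j=q_j\wedge\bigwedge_{l\ne j}\neg q_l$, and add instead the rules $r_j: Z_j\To L_j\wedge h_j$, named $n_j$. Suppose that pair $i$ covers $Y$. Let $E_i$ be the set of arguments of $AT_Y$ that use no defeasible rule other than $r_i$. Their conclusions lie in $\Cn(\Theta(L_i)\cup\{h_i\})$, so $E_i$ is conflict-free. It concludes $L_i\wedge h_i$, and hence $\neg(L_j\wedge h_j)$ for all $j\ne i$. So $E_i$ is stable, and its conclusions are consistent.

Conversely, let $E$ be preferred. The firm arguments form a proper subset of $E_i$, so $E$ contains an argument that is not firm. It therefore contains one that applies some $r_j$ to a firm argument. Firm arguments have conclusions in $\Theta(Y)$, so $Y\subseteq Z_j$. The argument is not excluded, so $L_j\subseteq Y$. Thus pair $j$ covers $Y$. Being closed under strict rules, $E$ defeats every argument outside $E_j$, so $E=E_j$. The preferred extensions are therefore the $E_j$ for the covering pairs, which proves the claim.

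\textbf{[4]} Let $\eta_i$ be the conjunction of the $q_j$ with $Z_i\subseteq Z_j$ and the $\neg q_j$ with $Z_i\not\subseteq Z_j$. As the $Z_i$ are distinct, the $\eta_i$ are pairwise inconsistent. For each $j$, add three unnamed rules:
\[
d_j: Z_j\To q_j\ \ (\text{rank }3),\qquad e_j:\ \To\neg q_j\ \ (\text{rank }2),\qquad r_j:\eta_j\To L_j\ \ (\text{rank }1).
\]
Fix $i$, put $J=\{j:Z_i\subseteq Z_j\}$, and let $G$ be the grounded extension of $AT_{Z_i}$. Each bound on conclusions below follows by induction on arguments.

Arguments of strength at least $3$ have conclusions in $\Cn(\{Z_i\}\cup\{q_j:j\in J\})$. So for $j\in J$ the argument $[[Z_i\to Z_j]\To q_j]$ has no defeater and lies in $G$. It defeats every argument that uses $e_j$.

Arguments of strength at least $2$ that use no $e_l$ with $l\in J$ have conclusions in $\Cn(\{Z_i,\eta_i\})$. So for $j\notin J$, every defeater of $[\To\neg q_j]$ uses some such $e_l$, and $[\To\neg q_j]$ lies in $G$. It defeats every argument that uses $d_j$, since by the previous paragraph no argument for $q_j$ has strength above $2$.

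The remaining arguments use no $e_j$ with $j\in J$ and no $d_j$ with $j\notin J$. Their conclusions lie in $\Cn(\{L_i,\eta_i\})$, a set which contains no $\eta_j$ other than $\eta_i$. So they do not attack one another, and $G$ defeats all other arguments. They therefore make up $G$, which is stable and so is the only complete extension. Its conclusions are consistent and include $L_i$.
\end{proof}

\subsection{Horn Axioms}

A countermodel to a Horn axiom only shows that a conclusion is missing. To make that conclusion impossible to add, we glue copies of the countermodel along the hypothesis of the missing conclusion. We then let the theory conclude that it is false in at least one copy, without saying which.

\begin{theorem}\label{thm:any}
Let $\rho$ be a Horn axiom that does not follow from \sC. There is a preference-free theory such that no relation faithful to it satisfies $\rho$.
\end{theorem}
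\begin{proof}
Take $W$ and $f$ from Proposition~\ref{prop:finite}. Put $A=|\gamma_1|$, $B=|\delta_1|$ and $H=f(A)$, and choose $x\in H\setminus B$. Let
\[
V=\{(u,v)\in W^2: u\in A \text{ iff } v\in A\},
\]
with projections $\pi_1$ and $\pi_2$, and write $X^j=\pi_j^{-1}(X)$. Then $A^1=A^2$, and we call this set $A^*$. For non-empty $P\subseteq W$ put
\[
\widehat P=\begin{cases}(\{x\}\times H)\cup(H\times\{x\}) & \text{if } P=H,\\ \{(u,u):u\in P\} & \text{otherwise.}\end{cases}
\]
This is a subset of $V$, and both its projections equal $P$. Hence
\begin{equation}\label{eq:hat}
\widehat P\subseteq Y^j \quad\text{iff}\quad P\subseteq Y .
\end{equation}
For $j=1,2$, put $X^j$ into $\mathcal N$ if $f(X)=\emptyset$, and take the pair $(X^j,\widehat{f(X)})$ otherwise. By \eqref{eq:hat} and (imp), this is a specification. By \eqref{eq:hat} and (rec), it meets the condition of Proposition~\ref{prop:build}(2). Let $\vs$ be faithful to the resulting theory.

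Whenever $f(X)\subseteq Y$ we have $X^j\vs Y^j$, either because $X^j$ is impossible or because $X^j\vs\widehat{f(X)}$. So the premises of the two instances of $\rho$ given by $\pi_1$ and $\pi_2$ hold. If $\vs$ satisfied $\rho$, we would have $A^*\vs B^1$ and $A^*\vs B^2$. But $A^*\vs\widehat H$, and $\widehat H\cap B^1\cap B^2=\emptyset$ because $x\notin B$. So $A^*\vs\bot$, although $AT_{A^*}$ is plain. This contradicts faithfulness.
\end{proof}

\begin{theorem}\label{thm:main}
In each of the following settings the stated system is attainable, and a Horn axiom is attainable only if it follows from that system.
\begin{enumerate}
\item Strict theories: \sCM.
\item Preference-free theories under grounded semantics: \sC.
\item Preference-free theories under preferred semantics: \sD.
\item All theories, with weakest-link defeat, under grounded or under preferred semantics: \sB.
\end{enumerate}
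\end{theorem}
\begin{proof}
Propositions~\ref{prop:basic}--\ref{prop:star} show that the systems are attainable. Let $\rho$ be a Horn axiom that does not follow from the relevant system. Take $W$ and $f$ from Proposition~\ref{prop:finite} for that system, and define $A$, $B$, $H$ and $x$ as in the previous proof. The first three cases also use the set $V$ of that proof.

\textbf{[Grounded]} Every strengthening of $\vs_g$ is faithful, so Theorem~\ref{thm:any} applies.

\textbf{[Weakest link]} Use the specification from the previous proof, which needs only (imp). Since $V$ contains the diagonal of $W^2$, $X^j=Y^k$ implies $X=Y$. So distinct pairs have distinct first components, and Proposition~\ref{prop:build}(4) applies. As before, a strengthening that satisfies $\rho$ derives $\bot$ from $A^*$, which the theory itself does not.

\textbf{[Strict]} Take the single pair $(A^*,\widehat H)$ and $\mathcal N=\{X^j:H\not\subseteq X,\ j=1,2\}$. This is a specification by \eqref{eq:hat}. Apply Proposition~\ref{prop:build}(1), whose theory has $\widehat H$ as a fact. Let $f(X)\subseteq Y$. If $H\not\subseteq X$, then $X^j$ is impossible. Otherwise (mon) gives $H\subseteq f(X)\subseteq Y$, so $\widehat H\subseteq Y^j$. In both cases $X^j\vs_g Y^j$, and we finish as before.

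\textbf{[Preferred]} Here we use three copies. Call $A$ and $W\setminus A$ the \emph{sides}. Let $V$ be the set of triples in $W^3$ whose entries all lie in one side. Define $\pi_j$ and $X^j$ for $j=1,2,3$, and $A^*=A^1=A^2=A^3$. For a side $S$, let $g(S)$ be $f(S)$ if this is non-empty, and $S$ otherwise. Thus $g(A)=H$. Put $\mathcal N=\{Y^k:f(Y)=\emptyset,\ k=1,2,3\}$, and take the following pairs.
\begin{itemize}
\item The pair $(V,L_0)$. If $f(W)\not\subseteq A$, then $L_0=V\cap f(W)^3$, where the power is Cartesian. If $f(W)\subseteq A$, then $f(W)=H$ by (top), and $L_0$ is the set of triples over $H$ with an entry $x$. In both cases every projection of $L_0$ is $f(W)$, which is non-empty by (imp).
\item For each $X\ne W$ with $f(X)\ne\emptyset$ and each $j$, the pair $(X^j,L_{X,j})$. A triple $t\in V$ with side $S$ belongs to $L_{X,j}$ if $t_j\in f(X)$, its other two entries lie in $g(S)$, and, when $S=A$, some entry is $x$.
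\end{itemize}
For $k\ne j$ we have
\begin{equation}\label{eq:proj}
\pi_j(L_{X,j})=f(X),\qquad \pi_k(L_{X,j})=\bigcup\{g(S): S\text{ is a side that meets }f(X)\},
\end{equation}
because on the side $A$ the remaining entry can be taken to be $x$.

Every projection of every label contains a non-empty value of $f$. For the second set in \eqref{eq:proj}, this value is $H$ if $f(X)$ meets $A$. Otherwise it is $f(W\setminus A)$, which is then non-empty by (imp). So by (imp) no label lies in a member of $\mathcal N$, and we have a specification.

We claim that if a pair with label $L$ covers $Y^k$, then $\pi_k(L)\subseteq f(Y)$. There are three cases.
\begin{itemize}
\item If $L=L_0$, then $f(W)\subseteq Y$, and (cut) applies.
\item If the pair is $(X^k,L_{X,k})$, then $f(X)\subseteq Y\subseteq X$, and (cut) applies.
\item Suppose the pair is $(X^j,L_{X,j})$ with $j\ne k$. From $Y^k\subseteq X^j$ it follows that $X$ contains every side that meets $Y$. Since $X\ne W$, the set $Y$ lies in one side $S$. Now $\pi_k(L)\subseteq Y$ and \eqref{eq:proj} give $f(X)\subseteq S$. So $f(S)\ne\emptyset$ by (imp), and $\pi_k(L)=f(S)\subseteq Y\subseteq S$. By (cut), $\pi_k(L)\subseteq f(Y)$.
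\end{itemize}

Take the theory of Proposition~\ref{prop:build}(3). Each $Y^k$ is either impossible or covered by its own pair. By the claim, $f(Y)\subseteq U$ therefore implies $Y^k\vs_p U^k$. So the premises of the three instances of $\rho$ hold, and a strengthening that satisfies $\rho$ draws the conclusion $B^1\cap B^2\cap B^3$ from $A^*$. But every label contained in $A^*$ consists of triples with an entry $x$. So $A^*\vs_p\neg(B^1\cap B^2\cap B^3)$, while $A^*\nvs_p\bot$. Hence there is no such strengthening.
\end{proof}

\subsection{Discussion}

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\textbf{Setting} & \textbf{Attainable Horn axioms} & \textbf{Attained by}\\
\hline
Strict theories & \sCM & \aspic\ itself\\
No preferences, grounded & \sC & \aspic\ itself\\
No preferences, preferred & \sB\ with Cut and \CMT & $\vs_p^*$, but not $\vs_p$\\
Weakest link, grounded or preferred & \sB & \aspic\ itself\\
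\end{tabular}
\caption{Summary of Theorem~\ref{thm:main}.}
\label{tab:summary}
\end{table}

Table~\ref{tab:summary} collects the results. In each setting the attainable Horn axioms can all be attained together, so a designer never has to choose between them.

The preferred row shows that failing an axiom and being unable to attain it are different things. The proof also shows why $\top$ is special: it is shared by all the copies, so they cannot be given separate labels there. The gain stops short of CM. To see this, relativise Makinson's example to $t\To p$ and $t\wedge(p\vee q)\To\neg p$. Only tautologies follow from $\top$, so $\vs_p$ satisfies \sD, but CM fails at $t$. Hence CM does not follow from \sD\ and is unattainable.

With weakest-link preferences, Cut is unattainable as well. On $W=\{1,2,3\}$, let $f(W)=\{1\}$, $f(\{1,2\})=\{2\}$, and $f(X)=X$ otherwise. The relation defined by $f(|\alpha|)\subseteq|\beta|$ satisfies \sB\ but neither Cut nor CM.

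For strict theories, \cite{lop} observes that contraposition would have to be added to obtain monotonic reasoning in the sense of \cite{klm}. Contraposition does not follow from \sCM\ \cite{klm}, so it cannot always be added consistently. The reason is that a hypothesis may be consistent with the strict rules when they are used as rules, and inconsistent with them when they are read as material implications. Our rules for the atom $c$ exploit this gap. Outside the strict setting they are needed only when the countermodel has $f(X)=\emptyset$ for some non-empty $X$.

\section{Non-Horn Axioms}

Some familiar axioms are not Horn. An example is Rational Monotonicity \cite{lm}: if $\alpha\vs\gamma$, then $\alpha\vs\neg\beta$ or $\alpha\wedge\beta\vs\gamma$. Theorem~\ref{thm:any} does not extend to such axioms unconditionally. Enlarging each consistent set of conclusions to a maximal consistent set, in the same way for equivalent hypotheses, gives a strengthening that satisfies ``$\alpha\vs\beta$ or $\alpha\vs\neg\beta$''. This axiom does not follow from \sC.

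Such gains cost both Cut and CM. If either is kept, a countermodel can be embedded in a theory in such a way that nothing at all can be added to it.

\begin{theorem}\label{thm:nonhorn}
Let $\rho$ be any axiom.
\begin{enumerate}
\item If $\rho$ does not follow from \sC, there is a preference-free theory such that no relation faithful to it satisfies $\rho$ together with Cut, or $\rho$ together with CM.
\item If $\rho$ does not follow from \sD, there is a preference-free theory such that no strengthening of its relation $\vs_p$ satisfies $\rho$ together with Cut.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $W$ and $f$ from Proposition~\ref{prop:finite}. In both parts $V=W\times Q$, where $Q$ consists of the distinct tags used below and a spare tag $0$. Write $X^\circ=X\times Q$, and put $\mathcal N=\{X^\circ:f(X)=\emptyset\}$. Every label will project onto a non-empty value of $f$, so by (imp) we will have a specification. We show that each relation $\vs$ of the stated kind that satisfies Cut (or, in part 1, CM) has
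\begin{equation}\label{eq:lock}
Y^\circ\vs U^\circ\quad\text{iff}\quad f(Y)\subseteq U .
\end{equation}
The instance of $\rho$ given by the projection $V\to W$ then fails.

\textbf{[1]} For each non-empty value $P$ of $f$ and each $z\in P$, use tags $P$ and $(P,z)$, and put
\[
L_P=P\times\{P\},\qquad K_{P,z}=P\times\{(P,z)\},\qquad S_{P,z}=(L_P\setminus\{(z,P)\})\cup K_{P,z}.
\]
Take the pairs $(Y^\circ,L_{f(Y)})$ for $f(Y)\ne\emptyset$, and all pairs $(S_{P,z},K_{P,z})$. The only label contained in $S_{P,z}$ is $K_{P,z}$. Together with (rec), this gives the condition of Proposition~\ref{prop:build}(2). Let $\vs$ be faithful to the resulting theory. Then \eqref{eq:lock} holds from right to left.

For the converse, suppose that $Y^\circ\vs U^\circ$ and $z\in f(Y)\setminus U$. Put $P=f(Y)$ and $S=S_{P,z}$. Since $Y^\circ\vs L_P$ and $L_P\cap U^\circ\subseteq S$, we have $Y^\circ\vs S$. Also $S\subseteq Y^\circ$, so $Y^\circ\wedge S$ is equivalent to $S$, and $S\vs K_{P,z}$. Cut would give $Y^\circ\vs K_{P,z}$, and CM would give $S\vs L_P$. As $L_P$ and $K_{P,z}$ are disjoint, either yields $\bot$ in a plain case, contradicting faithfulness.

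\textbf{[2]} Let $\mathcal X$ consist of the sets $X$ such that $f(X)\ne\emptyset$ and either $X=W$ or $f(W)\not\subseteq X$. For $X\in\mathcal X$ and $z\in f(X)$, use tags $X$ and $(X,z)$, and put
\begin{align*}
L_X&=f(X)\times\{X\}, & Z_X&=X^\circ\cup(W\times\{X\}),\\
K_{X,z}&=f(X)\times\{(X,z)\}, & S_{X,z}&=(L_X\setminus\{(z,X)\})\cup K_{X,z}.
\end{align*}
Apply Proposition~\ref{prop:build}(3) to the pairs $(Z_X,L_X)$ and $(S_{X,z},K_{X,z})$. We need three observations.
\begin{itemize}
\item $S_{X,z}$ is covered only by its own pair, since it contains no other label. So $S_{X,z}\vs_p K_{X,z}$.
\item $Z_X$ is covered only by its own pair. It has points with tag $0$, so it lies in no $S_{X',z}$. If $Z_X\subseteq Z_{X'}$ with $X'\ne X$, the points with tag $X$ force $X'=W$. Then $L_W\subseteq Z_X$ would mean $f(W)\subseteq X$, contrary to the definition of $\mathcal X$. So $Z_X\vs_p L_X$ and $Z_X\nvs_p\bot$.
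\item If $f(Y)\ne\emptyset$, the pairs covering $Y^\circ$ are the $(Z_X,L_X)$ with $f(X)\subseteq Y\subseteq X$, as the points with tag $0$ show. Each has $f(X)\subseteq f(Y)$ by (cut). One has $f(X)=f(Y)$: take $X=Y$ if $Y\in\mathcal X$, and otherwise take $X=W$ and use (top).
\end{itemize}
Let $\vs$ be a strengthening of $\vs_p$ that satisfies Cut. The third observation and the choice of $\mathcal N$ give \eqref{eq:lock} from right to left.

For the converse, suppose that $Y^\circ\vs U^\circ$ and $z\in f(Y)\setminus U$. Choose $X$ as in the third observation, with $f(X)=f(Y)$. Since $Z_X\vs L_X$ and $L_X\subseteq Y^\circ\subseteq Z_X$, Cut gives $Z_X\vs U^\circ$. Hence $Z_X\vs S_{X,z}$. Since $S_{X,z}\subseteq Z_X$, Cut now gives $Z_X\vs K_{X,z}$. This set is disjoint from $L_X$, so $Z_X\vs\bot$, a contradiction.
\end{proof}

By Propositions~\ref{prop:basic}--\ref{prop:star} both bounds are exact. For preference-free theories, an axiom is attainable together with Cut iff it follows from \sC\ under grounded semantics, and iff it follows from \sD\ under preferred semantics.

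\section{Related Work}
\label{sec:related}

The closest work is \cite{lop}, which raises our question and shows that strict theories are cumulative monotonic. Its counterexample to contraposition suggested our rules for the atom $c$.

Several papers ask which axioms a given formalism already satisfies. Makinson \cite{makinson} shows that sceptical default logic satisfies Cut but neither CM nor Or. Dix \cite{dix} proves that the well-founded semantics is cumulative, and \v{C}yras and Toni \cite{ct} study Cut and CM in assumption-based argumentation. Proposition~\ref{prop:cut} is the \aspic\ version of such results, proved with Van Gelder's alternating fixed point \cite{vg}. The closure and consistency arguments in Proposition~\ref{prop:basic} follow \cite{ca,mp13}. Dung \cite{dung16} uses a credulous form of cumulativity to assess attack relations with priorities, and Heyninck and Stra\ss er \cite{hs} study the rationality of a fragment of \aspic\ without undercuts. Our negative results differ from these in ranging over all axioms of a given form and all strengthenings.

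Proposition~\ref{prop:build} belongs to the tradition of representation results. Property (rec) is the Reciprocity rule of \cite{klm}, and part 2 is a rule-based counterpart of the cumulative models constructed there. Part 3 uses mutually exclusive defaults to prescribe extensions, a problem studied by Marek, Treur and Truszczy\'nski \cite{mtt}. Verheij \cite{verheij} also relates rules with exceptions to properties like those of cumulative inference. A representation result can show that a further axiom fails. The gluing and embedding constructions of Theorems~\ref{thm:any}--\ref{thm:nonhorn} are what show that it cannot be added.

Other work changes the formalism to gain an inference pattern. Brewka \cite{brewka} makes default logic cumulative by attaching supports to formulae. Beirlaen, Heyninck and Stra\ss er \cite{bhs} add reasoning by cases to \aspic\ without undercuts or preferences, and leave those features to future work. Theorem~\ref{thm:any} bounds what such an extension can achieve once undercuts are included, provided that it remains faithful.

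\section{Conclusions}

We have determined which Horn axioms can be gained by consistently adding conclusions to classical \aspic, with hypotheses taken as facts, in four settings. In three of them none can. Under preferred semantics without preferences the limit is \sD, which \aspic\ itself does not reach. A regular formalism that respects strict inconsistency and goes beyond \sC\ by even one Horn axiom must, in some plain case, either become inconsistent or withdraw a conclusion on which the standard semantics all agree. Any new Horn postulate for defeasible rules that lies outside \sC\ therefore calls for revising \aspic, and cannot be met by extending it.

Three questions remain. For last-link preferences, Theorem~\ref{thm:any} gives the upper bound \sC, but we have not found the exact limit. We have not treated hypotheses that are added as ordinary premises. Finally, our preference-free constructions use undercutting and non-classical strict rules, and the exact limits for theories with neither are open.

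\begin{thebibliography}{99}
\bibitem{bhs} M.~Beirlaen, J.~Heyninck and C.~Stra\ss er. Reasoning by cases in structured argumentation. arXiv:1703.08397, 2017.
\bibitem{brewka} G.~Brewka. Cumulative default logic: in defense of nonmonotonic inference rules. \emph{Artificial Intelligence}, 50:183--205, 1991.
\bibitem{ca} M.~Caminada and L.~Amgoud. On the evaluation of argumentation formalisms. \emph{Artificial Intelligence}, 171:286--310, 2007.
\bibitem{ct} K.~\v{C}yras and F.~Toni. Non-monotonic inference properties for assumption-based argumentation. In \emph{Proceedings of TAFA}, 2015.
\bibitem{dix} J.~Dix. A classification theory of semantics of normal logic programs: I. Strong properties. \emph{Fundamenta Informaticae}, 22:227--255, 1995.
\bibitem{dung95} P.~M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and $n$-person games. \emph{Artificial Intelligence}, 77:321--357, 1995.
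\bibitem{dung16} P.~M. Dung. An axiomatic analysis of structured argumentation with priorities. \emph{Artificial Intelligence}, 231:107--150, 2016.
\bibitem{hs} J.~Heyninck and C.~Stra\ss er. Rationality and maximal consistent sets for a fragment of \aspic\ without undercut. \emph{Argument \& Computation}, 12:3--47, 2021.
\bibitem{klm} S.~Kraus, D.~Lehmann and M.~Magidor. Nonmonotonic reasoning, preferential models and cumulative logics. \emph{Artificial Intelligence}, 44:167--207, 1990.
\bibitem{lm} D.~Lehmann and M.~Magidor. What does a conditional knowledge base entail? \emph{Artificial Intelligence}, 55:1--60, 1992.
\bibitem{lop} Z.~Li, N.~Oren and S.~Parsons. On the links between argumentation-based reasoning and nonmonotonic reasoning. arXiv:1701.03714, 2017.
\bibitem{makinson} D.~Makinson. General patterns in nonmonotonic reasoning. In \emph{Handbook of Logic in Artificial Intelligence and Logic Programming}, volume~3, pages 35--110. Oxford University Press, 1994.
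\bibitem{mtt} V.~W. Marek, J.~Treur and M.~Truszczy\'nski. Representation theory for default logic. \emph{Annals of Mathematics and Artificial Intelligence}, 21:343--358, 1997.
\bibitem{mp13} S.~Modgil and H.~Prakken. A general account of argumentation with preferences. \emph{Artificial Intelligence}, 195:361--397, 2013.
\bibitem{mp14} S.~Modgil and H.~Prakken. The \aspic\ framework for structured argumentation: a tutorial. \emph{Argument \& Computation}, 5:31--62, 2014.
\bibitem{vg} A.~Van Gelder. The alternating fixpoint of logic programs with negation. \emph{Journal of Computer and System Sciences}, 47:185--221, 1993.
\bibitem{verheij} B.~Verheij. Argumentation and rules with exceptions. In \emph{Proceedings of COMMA}, 2010.
\end{thebibliography}

\end{document}
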